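\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\HK}{\mathcal{H}_K}
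\newcommand{\Ball}{\mathcal{B}_R}
\newcommand{\risk}{\varepsilon_{\rm risk}}
\newcommand{\hS}{\widehat{\Sigma}}

\title{A Short Proof of Optimal Rates for Gradient Descent Methods\\ with Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou, Wang, Lei, Ying and Zhou recently showed that gradient descent (GD) and stochastic gradient descent (SGD) on deep ReLU networks of polynomial width attain the minimax-optimal rates of kernel regression. We give a short proof of their theorems that imports only general-purpose concentration and covering bounds. A sign symmetry of the Gaussian weights controls propagation through the layers. A single energy inequality then compares the network with descent in the space of the infinite-width kernel, for GD and SGD at once. The argument also improves the statements. For depth $L$, input dimension $d$, step size $\eta$ and $T$ iterations, a width of order $L^8(\eta T)^7+d^3$ suffices up to logarithms, in place of $L^{22}d^3(\eta T)^7$ for GD and $L^{26}d^3(\eta T)^7$ for SGD.

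\medskip\noindent\emph{Keywords:} deep ReLU networks, gradient descent, neural tangent kernel, excess risk, products of random matrices.
\end{abstract}

\section{Introduction}

A sufficiently wide neural network trained by a gradient method behaves like a kernel method whose kernel is the neural tangent kernel (NTK) \cite{jacot}. The statistics of the kernel method are well understood. From $n$ samples, early-stopped GD and SGD reach the excess risk $n^{-2\beta/(2\beta+\gamma)}$ up to logarithms, where $\beta$ describes the regularity of the target and $\gamma$ the capacity of the kernel. This is the minimax rate \cite{caponnetto,lin}.

The rate was transferred to two-layer networks with smooth activations in \cite{nitanda,nguyen}. Zhou, Wang, Lei, Ying and Zhou \cite{zhou} then obtained it for deep ReLU networks whose width is polynomial in the depth, the dimension and the sample size.

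\medskip\noindent\textbf{Motivation.}
To our knowledge, the proof in \cite{zhou} is the only one available, and it is long. It passes from the network to its linearization, then to a random finite-width kernel, and finally to the NTK. The trajectories of GD and SGD are analyzed separately. It also relies on propagation estimates from \cite{allenzhu,zou}, a modified version of the concentration proof of \cite{xu}, and the kernel theorems of \cite{lin}. We therefore ask:
\begin{center}
\emph{Is there a short, direct derivation of the optimal rates for deep ReLU networks?}
\end{center}

\noindent\textbf{Main contributions.}
\begin{itemize}[leftmargin=5mm]
\item We prove the GD and SGD theorems of \cite{zhou}, together with their corollaries, from four lemmas. We quote no estimate about neural networks and no convergence theorem for a learning algorithm. The outside tools are listed at the start of Section~\ref{sec:proofs}.
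\item The resulting theorems have weaker hypotheses and smaller error terms; see Table~\ref{tab}.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Work & Method & Width, up to $\log^3(m/\delta)$ & Finite-width term in the risk\\
\midrule
\cite{zhou} & GD & $L^{22}d^3(\eta T)^7$ & $L^{14/3}(\eta T)^4m^{-1/3}$\\
\cite{zhou} & SGD & $L^{26}d^3(\eta T)^7$ & $L^{20/3}(\eta T)^4m^{-1/3}$\\
This paper & GD and SGD & $L^{8}(\eta T)^7+d^3$ & $L^{8/3}(\eta T)^{10/3}m^{-1/3}$\\
\bottomrule
\end{tabular}
\caption{Guarantees for ReLU networks of depth $L$ and width $m$, with confidence parameter $\delta$.}\label{tab}
\end{table}

\subsection{Technical Novelty}

Let $g_T$ be the output of the same algorithm run with the NTK $K$. We split the error into two terms,
\[
\|f_{\bW(T)}-f_\rho\|_\rho\le\|f_{\bW(T)}-g_T\|_\infty+\|g_T-f_\rho\|_\rho .
\]
The second term is classical. The first is controlled by one estimate: $\langle\partial f_{\bW}(\bx),\partial f_{\bW'}(\bx')\rangle$ is close to $K(\bx,\bx')$ for all inputs and all $\bW,\bW'$ near the initialization. Three observations shorten the proof and the use of this estimate.

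\smallskip\noindent\emph{Depth.}
Propagation through the layers is governed by products of weight matrices and activation patterns, and the patterns depend on the weights. A sign symmetry lets us replace them by independent uniform patterns. A uniform pattern stays uniform when a prescribed set of neurons is flipped. Hence one moment computation and a union bound cover all patterns close to the initial one.

\smallskip\noindent\emph{Uniformity in the input.}
We treat a change of the input as one more perturbation entering the first layer. The induction that handles moving weights then also passes from a net to the whole sphere. This removes the count of linear regions and the VC-dimension bounds used in \cite{xu,zhou}.

\smallskip\noindent\emph{Dynamics.}
The network equals a kernel iteration with slightly wrong labels, plus a small remainder. One energy inequality for such iterations bounds the residuals, the distance traveled by the weights, and the effect of the wrong labels. It holds for every order in which the samples are visited, so it covers GD and SGD together. No linearized network, finite-width kernel space or almost-convexity estimate is needed.

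\subsection{Other Related Work}

Several ingredients are borrowed, although we prove them in the form needed here. The sign symmetry is due to Hanin and Nica \cite[Proposition~2]{hanin}, who used it to identify the law of the Jacobian at initialization and computed moments of its action on a fixed vector. Our addition is to apply it to operator norms for all nearby patterns at once. Counting flipped neurons by a margin argument, and writing differences of ReLUs with diagonal matrices, come from \cite{allenzhu,zou}. The layerwise concentration of correlations follows \cite{daniely,arora}.

Viewing training as descent with a perturbed kernel is standard; see \cite{arora} for gradient flow under an eigenvalue assumption. The choice of $g_T$ as the comparison point is taken from \cite{zhou}. The energy inequality is the classical potential argument for least-squares updates \cite{cesa}. Our treatment of the kernel iterations is a condensed version of that of Lin and Rosasco \cite{lin}.

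Estimates that are uniform in the input and polynomial in the depth also appear in work on classification \cite{buchanan,li}. The paper \cite{smooth} treats deep networks with smooth activations through the decomposition of \cite{zhou}, with a width exponential in the depth.

\section{Problem Formulation}

The setting is that of \cite{zhou}. Let $\mathcal X\subseteq\Sph$, let $\rho$ be a distribution on $\mathcal X\times[-1,1]$ with marginal $\rho_\bx$, and let $S=\{z_i=(\bx_i,y_i)\}_{i=1}^n$ be an i.i.d.\ sample from $\rho$. Put $\mathcal L(f)=\frac12\E(y-f(\bx))^2$ and $f_\rho(\bx)=\E[y|\bx]$. The excess risk is
\[
\risk(f)=\mathcal L(f)-\mathcal L(f_\rho)=\tfrac12\|f-f_\rho\|_\rho^2,
\]
where $\|\cdot\|_\rho$ is the norm of $L^2(\rho_\bx)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for Euclidean or Frobenius norms and inner products, and $\|\cdot\|_{op}$ for operator norms.

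The network has even width $m$ and weights $\bW=(\bW^1,\dots,\bW^L)\in\R^{m\times d}\times(\R^{m\times m})^{L-1}$. With $\sigma(t)=\max\{t,0\}$ and $\bA^\ell=\sqrt{2/m}\,\bW^\ell$, it is given by
\[
o^0=\bx,\qquad u^\ell=\bA^\ell o^{\ell-1},\qquad o^\ell=\sigma(u^\ell),\qquad f_\bW(\bx)=\ba^\top o^L .
\]
Let $\bD^\ell=\mathrm{diag}(\ind\{u_r^\ell\ge0\})_{r=1}^m$. The gradient $\partial f_\bW(\bx)$ with respect to $\bW$ has blocks
\begin{equation}\label{eq:grad}
\partial_\ell f_\bW(\bx)=b^\ell(o^{\ell-1})^\top,\qquad b^L=\sqrt{2/m}\,\bD^L\ba,\qquad b^\ell=\bD^\ell(\bA^{\ell+1})^\top b^{\ell+1}.
\end{equation}
The initial weights $\bW(0)$ have independent $\mathcal N(0,1)$ entries, except that row $r+m/2$ of $\bW^L(0)$ repeats row $r$ for $r\le m/2$. The output weights $a_1,\dots,a_{m/2}$ are independent random signs, $a_{r+m/2}=-a_r$, and $\ba$ is not trained. A subscript $0$ marks network quantities computed at $\bW(0)$. The paired rows cancel, so at every input
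\begin{equation}\label{eq:sym}
f_{\bW(0)}=0\qquad\text{and}\qquad(\bA_0^L)^\top b_0^L=0 .
\end{equation}

\begin{definition}[GD and SGD]
Given a step size $\eta>0$ and probability measures $\mu_0,\mu_1,\dots$ on $S$, let
\begin{equation}\label{eq:net}
\bW(k+1)=\bW(k)-\eta\int\big(f_{\bW(k)}(\bx)-y\big)\,\partial f_{\bW(k)}(\bx)\,d\mu_k(z).
\end{equation}
GD takes every $\mu_k$ to be the empirical measure. SGD takes $\mu_k$ to be the point mass at $z_{i_k}$, with independent uniform indices $i_k$. We write $\E_{\mathcal A}$ for the expectation over these indices.
\end{definition}

For standard normal variables $U,V$ with correlation $t$, put
\[
q(t)=2\Prob(U\ge0,V\ge0)=1-\frac{\arccos t}{\pi},\qquad
\kappa(t)=2\E[\sigma(U)\sigma(V)]=t\,q(t)+\frac{\sqrt{1-t^2}}{\pi}.
\]
The function $q$ is $\frac12$-H\"older, and $\kappa$ is $1$-Lipschitz because $\kappa'=q\in[0,1]$. The NTK is
\[
K(\bx,\bx')=p_{L-1}\,q(p_{L-1}),\qquad\text{where } p_0=\langle\bx,\bx'\rangle\text{ and }p_\ell=\kappa(p_{\ell-1}).
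\]
Let $(\HK,\|\cdot\|_K)$ be its reproducing kernel Hilbert space on $\mathcal X$, and let $K_\bx=K(\bx,\cdot)$. Since $K(\bx,\bx)=1$, we have $\|g\|_\infty\le\|g\|_K$. The operator $\bL f=\int f(\bx)K_\bx\,d\rho_\bx$ on $L^2(\rho_\bx)$ is positive and has norm at most $1$.

\begin{assumption}[Effective dimension]\label{a1}
There are $\gamma\in[0,1]$ and $c_\gamma\ge1$ such that $\mathrm{tr}(\bL(\bL+\lambda\bI)^{-1})\le c_\gamma\lambda^{-\gamma}$ for every $\lambda>0$.
\end{assumption}

\begin{assumption}[Source condition]\label{a2}
We have $f_\rho=\bL^\beta\psi$ with $\|\psi\|_\rho\le B$, for some $\beta,B>0$.
\end{assumption}

\section{Main Results}

The letters $C,c$ denote positive absolute constants that may change between occurrences, and $C_*$ denotes a sufficiently large absolute constant. Constants hidden in $\lesssim$ may depend on $\beta,\gamma,B,c_\gamma$. We write $\tau=\max\{1,\eta T\}$, fix $\delta\in(0,1)$, and use the conditions
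\begin{gather}
m\ge C_*\,(L^8\tau^7+d^3)\log^3(m/\delta),\label{eq:width}\\
\eta\le\frac15\quad\text{and}\quad1\le\eta T\le\frac{n}{9\log(4n/\delta)}.\label{eq:time}
\end{gather}
The kernel counterpart of \eqref{eq:net} is
\begin{equation}\label{eq:ker}
g^\mu_0=0,\qquad g^\mu_{k+1}=g^\mu_k-\eta\int\big(g^\mu_k(\bx)-y\big)K_\bx\,d\mu_k(z).
\end{equation}
We denote these iterates by $g_k$ for GD and by $\tilde g_k$ for SGD.

\subsection{Optimal Rates for Gradient Descent}

The first proposition contains all the probability we need about the network. Let $\Ball=\{\bW:\|\bW-\bW(0)\|\le R\}$.

\begin{proposition}\label{p:ntk}
Let $R\ge1$ and $m\ge C_*(L^8R^2+d^3)\log^3(m/\delta)$. With probability at least $1-\delta$ over the initialization, all $\bW,\bW'\in\Ball$ and $\bx,\bx'\in\Sph$ satisfy
\begin{equation}\label{eq:ntk}
\big|\langle\partial f_\bW(\bx),\partial f_{\bW'}(\bx')\rangle-K(\bx,\bx')\big|\le\epsilon:=CL^{4/3}R^{1/3}m^{-1/6}.
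\end{equation}
\end{proposition}

A deterministic argument turns this into a comparison of \eqref{eq:net} with \eqref{eq:ker}.

\begin{proposition}\label{p:compare}
Assume $\eta\le1/5$ and \eqref{eq:width}. With probability at least $1-\delta/2$ over the initialization, for every sample and every sequence $(\mu_k)$,
\[
\|f_{\bW(T)}-g^\mu_T\|_\infty\le CL^{4/3}\tau^{5/3}m^{-1/6}.
\]
\end{proposition}

It remains to bound the error of kernel GD.

\begin{proposition}\label{p:gd}
Under Assumptions~\ref{a1} and~\ref{a2} and condition \eqref{eq:time}, with probability at least $1-\delta/2$ over the sample,
\[
\|g_T-f_\rho\|_\rho^2\lesssim\frac{\tau^\gamma+\tau^{1-2\beta}}{n}\log^2(T)\log\frac2\delta+\tau^{-2\beta}.
\]
\end{proposition}

Together, the last two propositions give the main theorem.

\begin{theorem}\label{t:gd}
Suppose that Assumptions~\ref{a1} and~\ref{a2} and conditions \eqref{eq:width} and \eqref{eq:time} hold. With probability at least $1-\delta$ over the initialization and the sample, GD satisfies
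\[
\risk(f_{\bW(T)})\lesssim\frac{L^{8/3}\tau^{10/3}}{m^{1/3}}+\frac{\tau^\gamma+\tau^{1-2\beta}}{n}\log^2(T)\log\frac2\delta+\tau^{-2\beta}.
\]
\end{theorem}

To obtain the optimal rate, put $\tau_n=n^{1/(2\beta+\gamma)}$ and assume
\begin{equation}\label{eq:opt}
2\beta+\gamma>1,\qquad n\ge\frac2\delta,\qquad m\ge C_*\max\Big\{(L^8\tau_n^7+d^3)\log^3\frac{ndL}{\delta},\ L^8\tau_n^{6\beta+10}\Big\}.
\end{equation}

\begin{corollary}\label{c:gd}
Suppose that Assumptions~\ref{a1} and~\ref{a2} and condition \eqref{eq:opt} hold. Run GD with a constant step size $\eta\le1/5$ and $T=\lceil\tau_n\rceil$. With probability at least $1-\delta$,
\[
\risk(f_{\bW(T)})\lesssim n^{-\frac{2\beta}{2\beta+\gamma}}\log^2(n)\log(2/\delta),
\]
where the hidden constant also depends on $\eta$.
\end{corollary}

\noindent\textbf{Discussion with the existing work.}
Theorem~5 of \cite{zhou} assumes $\eta\le1/5$, $1\le\eta T\le n/(36\log(8n/\delta))$ and $m\gtrsim L^{22}d^3\tau^7\log^3(m/\delta)$. These conditions imply \eqref{eq:width} and \eqref{eq:time}. It bounds the excess risk by a constant times
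\[
\frac{L^{14/3}\tau^4}{m^{1/3}}+\Big(\frac{\tau}{n^2}+\frac{\tau^\gamma+\tau^{1-2\beta}}{n}\Big)\log^4\frac T\delta+\tau^{-2\beta},
\]
with a failure probability of $\delta$ plus a term depending on the width. Since $\tau\ge1$ and $T\ge5$, Theorem~\ref{t:gd} implies this bound term by term. Likewise, Corollary~\ref{c:gd} implies Corollary~6 of \cite{zhou}.

\subsection{Optimal Rates for Stochastic Gradient Descent}

Proposition~\ref{p:compare} already covers SGD. The only further estimate concerns the two kernel iterations.

\begin{proposition}\label{p:sgd}
In the setting of Proposition~\ref{p:gd}, assume also $\eta\le(32(1+\log T))^{-1}$. On the same event, $\E_{\mathcal A}\|\tilde g_T-g_T\|_\rho^2\le32\eta(1+\log T)$.
\end{proposition}

\begin{theorem}\label{t:sgd}
Suppose that the hypotheses of Theorem~\ref{t:gd} hold and $\eta\le(32(1+\log T))^{-1}$. With probability at least $1-\delta$ over the initialization and the sample, SGD satisfies
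\[
\E_{\mathcal A}\,\risk(f_{\bW(T)})\lesssim\frac{L^{8/3}\tau^{10/3}}{m^{1/3}}+\eta\log T+\frac{\tau^\gamma+\tau^{1-2\beta}}{n}\log^2(T)\log\frac2\delta+\tau^{-2\beta}.
\]
\end{theorem}

\begin{corollary}\label{c:sgd}
Suppose that Assumptions~\ref{a1} and~\ref{a2} and condition \eqref{eq:opt} hold. Run SGD with $T=\lceil\tau_n^{2\beta+1}\rceil$ and $\eta=\tau_n^{-2\beta}/(72\log(24n/\delta))$. With probability at least $1-\delta$,
\[
\E_{\mathcal A}\,\risk(f_{\bW(T)})\lesssim n^{-\frac{2\beta}{2\beta+\gamma}}\log^2(n)\log^{2\beta}(n/\delta).
\]
\end{corollary}

\noindent\textbf{Discussion with the existing work.}
Theorem~10 of \cite{zhou} has the same step size restriction. Compared with the GD result there, it needs $L^{26}$ in the width and $\log(12n/\delta)$ in the bound on $\eta T$. Its risk bound has $L^{20/3}$ in the first term and an extra term $\eta\log^4(T/\delta)$. It therefore follows from Theorem~\ref{t:sgd}, and Corollary~11 of \cite{zhou} follows from Corollary~\ref{c:sgd}.

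\section{Proofs of the Main Results}\label{sec:proofs}

Section~\ref{s:ntk} proves Proposition~\ref{p:ntk}, and Section~\ref{s:lem} gives two deterministic lemmas. Sections~\ref{s:gd} and~\ref{s:sgd} treat GD and SGD. We use the following standard facts.

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item The average of $N$ i.i.d.\ variables of sub-exponential norm at most $C$ is within $t\in(0,1]$ of its mean with probability at least $1-2e^{-cNt^2}$ \cite[Corollary~2.8.3]{vershynin}.
\item A standard Gaussian matrix with at most $m$ rows and at most $m$ columns has operator norm at most $C\sqrt m$ with probability at least $1-2e^{-m}$. For $t\in(0,1]$, the sphere $\Sph$ has a $t$-net with at most $(3/t)^d$ points \cite[Theorem~4.4.5, Corollary~4.2.13]{vershynin}.
\item Let $\zeta,\zeta_1,\dots,\zeta_n$ be i.i.d.\ in a separable Hilbert space, with $\|\zeta\|\le M$. For $\nu\ge2$, \cite[Theorem~4.1]{pinelis} gives
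\[
\Big(\E\Big\|\frac1n\sum_{i=1}^n\zeta_i-\E\zeta\Big\|^\nu\Big)^{1/\nu}\le C\sqrt{\frac{\nu\,\E\|\zeta\|^2}{n}}+\frac{C\nu M}{n}.
\]
\item In the setting of (F3) with $M=1$, let $0<\delta'\le1/4$ and $\lambda\ge\frac9n\log\frac n{\delta'}$. With probability at least $1-\delta'$, we have $\E[\zeta\otimes\zeta]+\lambda\bI\preceq4\big(\frac1n\sum_i\zeta_i\otimes\zeta_i+\lambda\bI\big)$ \cite[Lemma~3]{carratino}.
\end{enumerate}

\subsection{Proof for Concentration of the NTK}\label{s:ntk}

Throughout this subsection we assume the hypotheses of Proposition~\ref{p:ntk} and put
\[
\theta=(LR)^{2/3}m^{-1/3},\qquad s=\frac{m}{L^2\log m}.
\]
Then $\theta\ge m^{-1/3}$, and the width condition gives
\begin{equation}\label{eq:small}
L^2\theta\log(m/\delta)\le C_*^{-1/3},\qquad d\log(m/\delta)\le C_*^{-1/3}m^{1/3}.
\end{equation}
None of the constants below depends on $C_*$, which is chosen last. We begin with fixed inputs at initialization.

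\begin{lemma}\label{l:init}
Fix $\bx,\bx'\in\Sph$. With probability at least $1-CLe^{-cm\theta^2}$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\frac12\le\|o_0^\ell(\bx)\|\le2$ for $0\le\ell<L$.
\item In each layer, at most $3\theta m$ coordinates of $u_0^\ell(\bx)$ have absolute value at most $\theta/\sqrt m$.
\item $|\langle\partial_Lf_{\bW(0)}(\bx),\partial_Lf_{\bW(0)}(\bx')\rangle-K(\bx,\bx')|\le C\sqrt{L\theta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Reveal the layers in order. Suppose that $o_0^{\ell-1}(\bx)$ and $o_0^{\ell-1}(\bx')$ are nonzero, and normalize them. Let $\hat p_{\ell-1}$ be the inner product of the two unit vectors, and let $U,V\in\R^m$ be their images under $\bW^\ell(0)$. Given the earlier layers, the $(U_r,V_r)$ are independent pairs of standard normals with correlation $\hat p_{\ell-1}$. For $\ell=L$ there are instead $m/2$ independent pairs, each listed twice. By (F1), except with probability $Ce^{-cm\theta^2}$, the averages over $r$ of
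\[
2\sigma(U_r)^2,\qquad2\sigma(V_r)^2,\qquad2\sigma(U_r)\sigma(V_r),\qquad2\,\ind\{U_r\ge0,V_r\ge0\},\qquad\ind\{|U_r|\le2\theta\}
\]
are within $\theta$ of their means. These means are $1$, $1$, $\kappa(\hat p_{\ell-1})$, $q(\hat p_{\ell-1})$ and a number at most $2\theta$. In particular, the next two outputs are nonzero. Assume that these estimates hold in every layer.

By the first two averages, each layer multiplies the squared norms by factors in $[1-\theta,1+\theta]$. All norms are thus within $CL\theta\le\frac12$ of $1$, which proves (a). Since $u_0^\ell(\bx)=\sqrt{2/m}\,\|o_0^{\ell-1}(\bx)\|\,U$, the fifth average gives (b).

The first three averages give $|\hat p_\ell-\kappa(\hat p_{\ell-1})|\le C\theta$. As $\kappa$ is $1$-Lipschitz and $\hat p_0=p_0$, we get $|\hat p_{L-1}-p_{L-1}|\le CL\theta$. By \eqref{eq:grad}, the inner product in (c) equals $\|o_0^{L-1}(\bx)\|\,\|o_0^{L-1}(\bx')\|\,\hat p_{L-1}$ times the fourth average in layer $L$. Now (c) follows because $q$ is $\frac12$-H\"older.
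\end{proof}

The next lemma is responsible for the polynomial dependence on the depth. Call a diagonal matrix $\bE^\ell$ \emph{admissible at $\bx$} if its entries lie in $[0,1]$ and it differs from $\bD_0^\ell(\bx)$ in at most $s$ positions.

\begin{lemma}\label{l:prod}
There is an absolute constant $C_0\ge1$ with the following property. For fixed $\bx\in\Sph$, with probability at least $1-L^2e^{-m/L}-L2^{-m}$,
\[
\|\bE^\ell\bA_0^\ell\cdots\bE^{k+1}\bA_0^{k+1}\|_{op}\le C_0\sqrt L
\]
for all $1\le k<\ell<L$ and all $\bE^{k+1},\dots,\bE^\ell$ admissible at $\bx$.
\end{lemma}

\begin{proof}
The product is linear in each $\bE^h$, and every admissible matrix is a convex combination of admissible matrices with entries in $\{0,1\}$. It suffices to treat the latter.

A \emph{pattern} is a sequence $\bP=(\bP^1,\dots,\bP^{L-1})$ of diagonal $\{0,1\}$-matrices. There are $N=2^{m(L-1)}$ patterns. Put $\bJ_{k,\ell}(\bP)=\bP^\ell\bA_0^\ell\cdots\bP^{k+1}\bA_0^{k+1}$. Let $\mathcal F_\bP$ be the event that $\|\bJ_{k,\ell}(\bP')\|_{op}>C_0\sqrt L$ for some $1\le k<\ell<L$ and some $\bP'$ obtained from $\bP$ by at most $s$ flips in each layer.

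\smallskip\noindent\textbf{Independent patterns.}
Let $\bP$ be uniform and independent of the weights, and write $\bJ=\bJ_{k,\ell}(\bP)$. For a fixed unit vector $v$, the variable $\|\bP^h\bA_0^hv\|^2$ has the law of $X=\frac2m\sum_{r=1}^m\xi_rZ_r^2$, with independent $\xi_r\sim\mathrm{Bernoulli}(\frac12)$ and $Z_r\sim\mathcal N(0,1)$. Taylor's theorem gives
\[
\E e^{t(2\xi_1Z_1^2-1)}=\tfrac12e^{-t}\big(1+(1-4t)^{-1/2}\big)\le e^{Ct^2}\qquad(0\le t\le\tfrac18).
\]
Take $\nu=\lfloor m/(8L)\rfloor\ge m/(16L)$. Then $\E X^\nu\le\E e^{\nu(X-1)}\le e^{C\nu^2/m}$. Conditioning on one layer at a time, we obtain
\[
\E\|\bJ v\|^{2\nu}=(\E X^\nu)^{\ell-k}\le e^{CL\nu^2/m}\le C^\nu .
\]
Let $Z\sim\mathcal N(0,\bI_m)$ be independent of $\bJ$. If $w$ is a top right singular vector of $\bJ$, then $\|\bJ Z\|\ge\|\bJ\|_{op}|\langle w,Z\rangle|$. Therefore
\[
\E\|\bJ\|_{op}^{2\nu}\le C^\nu\,\frac{\E\|Z\|^{2\nu}}{\E Z_1^{2\nu}}=C^\nu\,\frac{m(m+2)\cdots(m+2\nu-2)}{1\cdot3\cdots(2\nu-1)}\le\frac{(2Cm)^\nu}{\nu!}\le(32eCL)^\nu .
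\]
For $C_0$ large enough, Markov's inequality gives $\Prob(\|\bJ\|_{op}>C_0\sqrt L)\le e^{-3m/L}$. Flipping a prescribed set of entries leaves $\bP$ uniform, and there are at most $(m+1)^{sL}\le e^{2m/L}$ permitted sets. A union bound over these sets and over $k,\ell$ yields
\begin{equation}\label{eq:avg}
\frac1N\sum_\bP\Prob(\mathcal F_\bP)\le L^2e^{-m/L}.
\end{equation}

\noindent\textbf{The true pattern.}
Let $\Omega_\bP$ be the event that, for every $\ell<L$, the vector $u_0^\ell(\bx)$ has no zero coordinate and $\bD_0^\ell(\bx)=\bP^\ell$. A layer with nonzero input almost surely has no zero preactivation, and its output vanishes with probability $2^{-m}$. Hence $\bigcup_\bP\Omega_\bP$ has probability at least $1-L2^{-m}$.

The sequences $(\bG^1,\dots,\bG^{L-1})$ of diagonal $\pm1$ matrices form a group of order $N$. Let it act on the first $L-1$ layers by
\[
\bA_0^\ell\longmapsto\bG^\ell\bA_0^\ell\bG^{\ell-1},\qquad\bG^0=\bI .
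\]
This action preserves the Gaussian law. Since diagonal matrices commute, it sends $\bJ_{k,\ell}(\bP')$ to $\bG^\ell\bJ_{k,\ell}(\bP')\bG^k$. It therefore preserves $\mathcal F_\bP$.

On the other hand, every element other than the identity maps $\Omega_\bP$ into its complement. Indeed, if $\ell$ is the first index with $\bG^\ell\ne\bI$, then the earlier layers are unchanged and $u_0^\ell(\bx)$ becomes $\bG^\ell u_0^\ell(\bx)$, which has different signs. The $N$ images of $\Omega_\bP\cap\mathcal F_\bP$ are thus disjoint subsets of $\mathcal F_\bP$ of equal probability, so
\[
\Prob(\Omega_\bP\cap\mathcal F_\bP)\le\Prob(\mathcal F_\bP)/N .
\]
Summing over $\bP$ and using \eqref{eq:avg} proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:ntk}]
Take an $m^{-1/2}$-net of $\Sph$ with at most $(3\sqrt m)^d$ points. We work on the event that Lemma~\ref{l:init} holds for all pairs of net points, Lemma~\ref{l:prod} holds for all net points, and $\|\bA_0^\ell\|_{op}\le C$ for all $\ell$. For the last bound we use (F2), applied to one half of the rows when $\ell=L$. Since $m\theta^2$ and $m/L$ are at least $m^{1/3}$, the event fails with probability at most $CL^2(9m)^de^{-cm^{1/3}}$. By \eqref{eq:small}, this is at most $\delta$.

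Fix $\bW\in\Ball$ and $\bx\in\Sph$, and let $\hat\bx$ be a nearest net point. In this proof, quantities without the subscript $0$ are computed at $(\bW,\bx)$, and those with it at $(\bW(0),\hat\bx)$. Admissibility refers to $\hat\bx$. For $\Delta^\ell=\bA^\ell-\bA_0^\ell$, the Cauchy--Schwarz inequality gives
\[
\sum_{\ell=1}^L\|\Delta^\ell\|_{op}\le\omega:=R\sqrt{2L/m},\qquad\text{and}\qquad\sqrt L\,\omega=\sqrt2\,\theta^{3/2}.
\]
Replace each $\bA_0^h$ in the product of Lemma~\ref{l:prod} by $\bA_0^h+\Delta^h$, and expand. A term with $j$ factors $\Delta^h$ has at most $j+1$ unperturbed blocks. The norm is therefore at most $\sum_{j\ge0}(C_0\sqrt L)^{j+1}\omega^j\le2C_0\sqrt L$. Also $\|\bA^\ell\|_{op}\le C$. So for $1\le k\le\ell\le L$ and admissible $\bE^k,\dots,\bE^{\ell-1}$,
\begin{equation}\label{eq:M}
\|\bM_{k,\ell}\|_{op}\le C\sqrt L,\qquad\text{where }\bM_{k,\ell}=\bA^\ell\bE^{\ell-1}\cdots\bA^{k+1}\bE^k\text{ and }\bM_{\ell,\ell}=\bI .
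\end{equation}

\noindent\textbf{Forward pass.}
Say that neuron $r$ in layer $\ell$ \emph{flips} if $\bD^\ell$ and $\bD_0^\ell$ differ in position $r$. We show by induction on $\ell\le L$ that
\begin{equation}\label{eq:fwd}
\|u^\ell-u_0^\ell\|\le C\theta^{3/2},\qquad\text{and at most $C\theta m\le s$ neurons flip in layer $\ell$.}
\end{equation}
The inequality $C\theta m\le s$ follows from \eqref{eq:small}. From the earlier layers we use only that at most $s$ neurons flip, so the constants do not grow with $\ell$.

For $k<\ell$, write $o^k-o_0^k=\bE^k(u^k-u_0^k)$ with $\bE^k$ diagonal. At a flipped neuron, the entry of $\bE^k$ is a difference quotient of $\sigma$, which lies in $[0,1]$. At the other neurons we take the entry of $\bD_0^k$. Thus $\bE^k$ is admissible. Unrolling the identity $u^k-u_0^k=\bA^k(o^{k-1}-o_0^{k-1})+\Delta^ko_0^{k-1}$ gives
\[
u^\ell-u_0^\ell=\bM_{1,\ell}\bA^1(\bx-\hat\bx)+\sum_{k=1}^\ell\bM_{k,\ell}\Delta^ko_0^{k-1}.
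\]
By \eqref{eq:M} and Lemma~\ref{l:init}(a), its norm is at most $C\sqrt L(m^{-1/2}+\omega)\le C\theta^{3/2}$. If neuron $r$ flips, then either $|u_{0,r}^\ell|\le\theta/\sqrt m$ or $|u_r^\ell-u_{0,r}^\ell|>\theta/\sqrt m$. By Lemma~\ref{l:init}(b), the number of flips is at most
\[
3\theta m+m\theta^{-2}\|u^\ell-u_0^\ell\|^2\le C\theta m .
\]
This proves \eqref{eq:fwd}. In particular, $\|o^\ell-o_0^\ell\|\le C\theta^{3/2}$ and $\|o^\ell\|\le3$ for $0\le\ell<L$.

\smallskip\noindent\textbf{Backward pass.}
The vectors $b^L$ and $b_0^L$ have norm at most $\sqrt2$, and the flip count gives $\|b^L-b_0^L\|\le C\sqrt\theta$. Hence $\partial_Lf_\bW(\bx)$ and $\partial_Lf_{\bW(0)}(\hat\bx)$ have norm at most $C$, and
\begin{equation}\label{eq:top}
\|\partial_Lf_\bW(\bx)-\partial_Lf_{\bW(0)}(\hat\bx)\|\le C\sqrt\theta .
\end{equation}
If $L\ge2$, then \eqref{eq:sym} gives
\[
\|b^{L-1}\|\le\|(\bA^L)^\top b^L\|=\|(\bA^L)^\top(b^L-b_0^L)+(\Delta^L)^\top b_0^L\|\le C\sqrt\theta .
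\]
The matrices $\bD^h$ are admissible by \eqref{eq:fwd}. With $\bE^h=\bD^h$, we have $b^\ell=\bM_{\ell,L-1}^\top b^{L-1}$, and so
\begin{equation}\label{eq:low}
\|\partial_\ell f_\bW(\bx)\|\le C\sqrt{L\theta}\qquad(\ell<L).
\end{equation}

\noindent\textbf{Combining the estimates.}
Apply these bounds to $(\bW,\bx)$ and to $(\bW',\bx')$. By \eqref{eq:low}, the layers $\ell<L$ contribute at most $CL^2\theta$ in absolute value to the inner product in \eqref{eq:ntk}. By \eqref{eq:top} and Lemma~\ref{l:init}(c), the contribution of layer $L$ is within $C\sqrt{L\theta}$ of $K(\hat\bx,\hat\bx')$. The regularity of $\kappa$ and $q$ gives $|K(\hat\bx,\hat\bx')-K(\bx,\bx')|\le Cm^{-1/4}\le C\sqrt\theta$. Since $L^2\theta\le1$, the total error is at most $CL\sqrt\theta=CL^{4/3}R^{1/3}m^{-1/6}$.
\end{proof}

\subsection{Useful Lemmas}\label{s:lem}

The first lemma shows that the kink of $\sigma$ causes no difficulty along segments.

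\begin{lemma}\label{l:chain}
Let $\bW_t=\bW+t(\bW'-\bW)$. Then $f_{\bW'}(\bx)-f_\bW(\bx)=\int_0^1\langle\partial f_{\bW_t}(\bx),\bW'-\bW\rangle\,dt$.
\end{lemma}

\begin{proof}
By induction on the layer, every preactivation $u(t)$ is continuous and piecewise polynomial in $t$, with finitely many pieces. On each piece it vanishes identically or has finitely many zeros. Hence $(\sigma\circ u)'=\ind\{u\ge0\}u'$ at all but finitely many $t$. The chain rule with \eqref{eq:grad} therefore holds outside a finite set, and we integrate it.
\end{proof}

The second is the energy inequality. It allows the labels to change at every step.

\begin{lemma}\label{l:energy}
Let $\eta\le1/2$ and $k\le T$. For $j<k$, let $\phi_j$ be a function on $S$ with $|\phi_j|\le Y$, and define
\[
v_0=0,\qquad v_{j+1}=v_j-\eta\int r_j(z)K_\bx\,d\mu_j(z),\qquad r_j(z)=v_j(\bx)-\phi_j(z).
\]
Then $\|v_k\|_K\le Y\sqrt\tau$ and $\eta\sum_{j<k}\int|r_j|\,d\mu_j\le\sqrt2\,Y\tau$.
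\end{lemma}

\begin{proof}
We have $2v_jr_j=r_j^2+v_j^2-\phi_j^2\ge r_j^2-Y^2$ and $\|\int r_jK_\bx\,d\mu_j\|_K^2\le\int r_j^2\,d\mu_j$. Expanding the square with the reproducing property gives
\[
\|v_{j+1}\|_K^2\le\|v_j\|_K^2-\eta(1-\eta)\int r_j^2\,d\mu_j+\eta Y^2 .
\]
Summing over $j$, we get $\|v_k\|_K^2+\frac\eta2\sum_{j<k}\int r_j^2\,d\mu_j\le\tau Y^2$. This gives the first claim, and the second follows by Cauchy--Schwarz.
\end{proof}

\subsection{Proofs for Gradient Descent}\label{s:gd}

\subsubsection{Proof of Proposition~\ref{p:compare}}

Apply Proposition~\ref{p:ntk} with $R=3\sqrt\tau$ and with $\delta/2$ in place of $\delta$. Then \eqref{eq:ntk} holds with $\epsilon=CL^{4/3}\tau^{1/6}m^{-1/6}$, and \eqref{eq:width} ensures $3\epsilon\tau\le1$. Define
\[
r_j(z)=f_{\bW(j)}(\bx)-y,\qquad v_k=-\eta\sum_{j<k}\int r_j(z)K_\bx\,d\mu_j(z),\qquad e_k=f_{\bW(k)}-v_k .
\]
Since $r_j(z)=v_j(\bx)-(y-e_j(\bx))$, the sequence $(v_k)$ is the iteration of Lemma~\ref{l:energy} with labels $y-e_j(\bx)$. We claim that
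\begin{equation}\label{eq:ind}
\bW(k)\in\Ball\quad\text{and}\quad\|e_k\|_\infty\le3\epsilon\tau\qquad(0\le k\le T).
\end{equation}
This holds for $k=0$ by \eqref{eq:sym}. Suppose that it holds for all $j<k$. Lemma~\ref{l:energy} with $Y=2$ gives
\[
\|v_k\|_K^2\le4\tau,\qquad\eta\sum_{j<k}\int|r_j|\,d\mu_j\le3\tau .
\]
By \eqref{eq:net},
\[
\|\bW(k)-\bW(0)\|^2=\eta^2\sum_{j,j'<k}\iint r_j(z)r_{j'}(z')\,\langle\partial f_{\bW(j)}(\bx),\partial f_{\bW(j')}(\bx')\rangle\,d\mu_j(z)\,d\mu_{j'}(z').
\]
If the inner product is replaced by $K(\bx,\bx')$, the right side becomes $\|v_k\|_K^2$. Thus \eqref{eq:ntk} gives $\|\bW(k)-\bW(0)\|^2\le4\tau+9\epsilon\tau^2\le7\tau\le R^2$.

For $j<k$, the points $\bW_{j,t}=(1-t)\bW(j)+t\bW(j+1)$ with $t\in[0,1]$ therefore lie in $\Ball$. By Lemma~\ref{l:chain},
\[
e_k(\bx')=-\eta\sum_{j<k}\int_0^1\!\!\int r_j(z)\Big[\langle\partial f_{\bW(j)}(\bx),\partial f_{\bW_{j,t}}(\bx')\rangle-K(\bx,\bx')\Big]\,d\mu_j(z)\,dt .
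\]
A second use of \eqref{eq:ntk} gives $\|e_k\|_\infty\le3\epsilon\tau$. This proves \eqref{eq:ind}.

Finally, subtracting \eqref{eq:ker} from the recursion for $v_k$ shows that $v_k-g_k^\mu$ is the iteration of Lemma~\ref{l:energy} with labels $-e_j(\bx)$. Taking $Y=3\epsilon\tau$, we conclude that
\[
\|f_{\bW(T)}-g_T^\mu\|_\infty\le\|e_T\|_\infty+\|v_T-g_T^\mu\|_K\le6\epsilon\tau^{3/2}\le CL^{4/3}\tau^{5/3}m^{-1/6}.\tag*{$\square$}
\]

\subsubsection{Proof of Proposition~\ref{p:gd}}

Here $\tau=\eta T$ and $T\ge5$. On $\HK$, let $\Sigma=\E[K_\bx\otimes K_\bx]$ and $\hS=\frac1n\sum_iK_{\bx_i}\otimes K_{\bx_i}$. Put $\Sigma_\tau=\Sigma+\tau^{-1}\bI$ and $\hS_\tau=\hS+\tau^{-1}\bI$. By (F4) and \eqref{eq:time}, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:cov}
\Sigma_\tau\preceq4\hS_\tau .
\end{equation}
Since $0\preceq\eta\hS\preceq\bI$, for $0\le j<T$ we also have
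\begin{equation}\label{eq:filter}
\eta\|\hS_\tau(\bI-\eta\hS)^j\|_{op}\le\sup_{t\in[0,1]}\Big(t+\frac1T\Big)(1-t)^j\le\frac2{j+1}.
\end{equation}

\noindent\textbf{The population iteration.}
Let $h_0=0$ and $h_{k+1}=h_k+\eta\E[(y-h_k(\bx))K_\bx]$. In $L^2(\rho_\bx)$ we have $f_\rho-h_k=(\bI-\eta\bL)^kf_\rho$. For $0<\alpha\le\beta$, Assumption~\ref{a2} gives
\begin{equation}\label{eq:bias}
\|f_\rho-h_k\|_\rho\le B\sup_{t\in[0,1]}t^\alpha(1-\eta t)^k\lesssim(\eta(k+1))^{-\alpha}.
\end{equation}
In particular, $\|f_\rho-h_T\|_\rho\lesssim\tau^{-\beta}$. From now on let $\alpha=\min\{\beta,\frac12\}$. The identity $\|\int\varphi(\bx)K_\bx\,d\rho_\bx\|_K=\|\bL^{1/2}\varphi\|_\rho$ shows that, for $k\le T$,
\begin{equation}\label{eq:hnorm}
\|h_k\|_K=\Big\|\eta\sum_{j<k}\bL^{1/2}(\bI-\eta\bL)^jf_\rho\Big\|_\rho\le B\sup_{t\in(0,1]}t^{\alpha+1/2}\min\{\tau,1/t\}\le B\tau^{1/2-\alpha}.
\end{equation}

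\noindent\textbf{The sampling error.}
Put $\zeta_k(z)=(y-h_k(\bx))\Sigma_\tau^{-1/2}K_\bx$ and $N_k=\frac1n\sum_i\zeta_k(z_i)-\E\zeta_k$. Then
\[
g_{k+1}-h_{k+1}=(\bI-\eta\hS)(g_k-h_k)+\eta\Sigma_\tau^{1/2}N_k .
\]
Unroll this recursion and use $\|g\|_\rho\le\|\Sigma_\tau^{1/2}g\|_K$. On the event \eqref{eq:cov}, the bound \eqref{eq:filter} gives
\[
\|g_T-h_T\|_\rho\le\sum_{k<T}\eta\big\|\Sigma_\tau^{1/2}(\bI-\eta\hS)^{T-1-k}\Sigma_\tau^{1/2}\big\|_{op}\|N_k\|_K\le8\Xi,\qquad\Xi:=\sum_{k<T}\frac{\|N_k\|_K}{T-k}.
\]
The variable $\|\Sigma_\tau^{-1/2}K_\bx\|_K^2$ is at most $\tau$. Its mean is $\mathrm{tr}(\Sigma\Sigma_\tau^{-1})\le c_\gamma\tau^\gamma$, because $\Sigma$ and $\bL$ have the same nonzero eigenvalues. Moreover, $\E[(y-h_k(\bx))^2|\bx]\le1+(f_\rho(\bx)-h_k(\bx))^2$. Put $V=\tau^\gamma+\tau^{1-2\alpha}$. For $k<T$, \eqref{eq:hnorm} and \eqref{eq:bias} then give
\[
\|\zeta_k\|_K\lesssim\tau^{1-\alpha}\le\sqrt{\tau V},\qquad\E\|\zeta_k\|_K^2\le c_\gamma\tau^\gamma+\tau\|f_\rho-h_k\|_\rho^2\lesssim V\,\frac T{k+1}.
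\]
Take $\nu=\log(8/\delta)\ge2$. By \eqref{eq:time} we have $\nu\tau\le n$, so (F3) yields $(\E\|N_k\|_K^\nu)^{1/\nu}\lesssim\sqrt{\nu V/n}\cdot T/(k+1)$. By Minkowski's inequality,
\[
(\E\,\Xi^\nu)^{1/\nu}\lesssim\sqrt{\frac{\nu V}n}\sum_{k<T}\frac T{(T-k)(k+1)}\lesssim\sqrt{\frac{\nu V}n}\,\log T .
\]
Markov's inequality gives $\Xi\le e(\E\,\Xi^\nu)^{1/\nu}$ except with probability $e^{-\nu}=\delta/8$. Since $V\le2(\tau^\gamma+\tau^{1-2\beta})$, the proposition follows, with failure probability at most $\delta/4+\delta/8$.\hfill$\square$

\subsubsection{Proofs for Theorem~\ref{t:gd} and Corollary~\ref{c:gd}}\label{s:cor}

Theorem~\ref{t:gd} follows from Propositions~\ref{p:compare} and~\ref{p:gd}, because
\[
\risk(f_{\bW(T)})\le\|f_{\bW(T)}-g_T\|_\infty^2+\|g_T-f_\rho\|_\rho^2 .
\]

In the corollary we have $\tau\le\tau_n\le n$. Let $m_0=C_*(L^8\tau_n^7+d^3)\log^3(ndL/\delta)$. Then $\log(m_0/\delta)\le\log C_*+C\log(ndL/\delta)$, and $m/\log^3(m/\delta)$ increases for $m\ge e^3$. Thus \eqref{eq:opt}, with a large enough constant, implies \eqref{eq:width}. It also implies $L^{8/3}\tau^{10/3}m^{-1/3}\le\tau_n^{-2\beta}$.

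The number $\tau_n$ is a power of $n$ with exponent in $(0,1)$, and $\log(n/\delta)\le2\log n$. So \eqref{eq:time} holds once $n\ge n_0(\beta,\gamma,\eta)$. For such $n$ we apply Theorem~\ref{t:gd}, using $\tau\ge\eta\tau_n$, $\tau^{1-2\beta}\le\tau^\gamma$ and $\tau_n^\gamma/n=\tau_n^{-2\beta}=n^{-2\beta/(2\beta+\gamma)}$.

For $2\le n<n_0$, Proposition~\ref{p:compare} and Lemma~\ref{l:energy} with $Y=1$ give $\|f_{\bW(T)}\|_\infty\le C+\sqrt{n_0}$. The claim then holds after enlarging the hidden constant.\hfill$\square$

\subsection{Proofs for Stochastic Gradient Descent}\label{s:sgd}

\subsubsection{Proof of Proposition~\ref{p:sgd}}

Fix a sample satisfying \eqref{eq:cov}, and let $Q_k=\E_{\mathcal A}\|\hS_\tau^{1/2}(\tilde g_k-g_k)\|_K^2$. We have
\[
\tilde g_{k+1}-g_{k+1}=(\bI-\eta\hS)(\tilde g_k-g_k)+\eta H_k,
\]
where $H_k$ is $(y_{i_k}-\tilde g_k(\bx_{i_k}))K_{\bx_{i_k}}$ minus its conditional mean given $i_0,\dots,i_{k-1}$.

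A step of kernel GD multiplies the vector $(g_k(\bx_i)-y_i)_i$ by the contraction $\bI-\frac\eta n(K(\bx_i,\bx_j))_{i,j}$. Hence $\frac1n\sum_i(g_k(\bx_i)-y_i)^2\le1$, and
\[
\E_{\mathcal A}\|H_k\|_K^2\le\E_{\mathcal A}\,\frac1n\sum_{i=1}^n(\tilde g_k(\bx_i)-y_i)^2\le2+2Q_k .
\]
The $H_k$ are martingale differences, so the cross terms vanish when the recursion is unrolled. With \eqref{eq:filter}, we get for $k\le T$
\[
Q_k\le\eta^2\sum_{j<k}\|\hS_\tau(\bI-\eta\hS)^{2(k-1-j)}\|_{op}\,(2+2Q_j)\le4\eta\sum_{j<k}\frac{1+Q_j}{k-j}.
\]
Starting from $Q_0=0$, induction gives $Q_k\le8\eta(1+\log T)\le1$. By \eqref{eq:cov}, $\E_{\mathcal A}\|\tilde g_T-g_T\|_\rho^2\le4Q_T$.\hfill$\square$

\subsubsection{Proofs for Theorem~\ref{t:sgd} and Corollary~\ref{c:sgd}}

Write $f_{\bW(T)}-f_\rho=(f_{\bW(T)}-\tilde g_T)+(\tilde g_T-g_T)+(g_T-f_\rho)$. Proposition~\ref{p:compare} bounds the first term for every sequence of indices. Propositions~\ref{p:sgd} and~\ref{p:gd} bound the other two. This proves Theorem~\ref{t:sgd}.

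In the corollary we again have $\tau\le\tau_n$. Condition \eqref{eq:width}, the finite-width term and bounded values of $n$ are handled as in Section~\ref{s:cor}. For $n\ge n_0(\beta,\gamma)$, condition \eqref{eq:time} and the step size restriction hold, $\tau$ is of order $\tau_n/\log(n/\delta)$, and $\log T\lesssim\log n$. The other three terms in Theorem~\ref{t:sgd} are then at most a constant times
\[
\tau_n^{-2\beta}\Big(1+\log^2(n)\log^{1-\gamma}(n/\delta)+\log^{2\beta}(n/\delta)\Big).
\]
The claim follows because $1-\gamma<2\beta$.\hfill$\square$

\section{Conclusion}

The optimal rates of \cite{zhou} follow from one uniform estimate on inner products of gradients, an energy inequality, and the classical analysis of kernel descent. The sign symmetry of Hanin and Nica reduces the dependence on the depth to a moment computation for independent matrices. We have not tried to optimize the exponents in \eqref{eq:width}.

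The proof of Proposition~\ref{p:compare} uses the architecture only through \eqref{eq:ntk}, Lemma~\ref{l:chain} and $f_{\bW(0)}=0$. It therefore applies to any other model for which these three facts can be established.

\begin{thebibliography}{99}\small

\bibitem{allenzhu} Z.~Allen-Zhu, Y.~Li and Z.~Song. A convergence theory for deep learning via over-parameterization. \emph{ICML}, 2019.

\bibitem{arora} S.~Arora, S.~S.~Du, W.~Hu, Z.~Li, R.~Salakhutdinov and R.~Wang. On exact computation with an infinitely wide neural net. \emph{NeurIPS}, 2019.

\bibitem{buchanan} S.~Buchanan, D.~Gilboa and J.~Wright. Deep networks and the multiple manifold problem. \emph{ICLR}, 2021. arXiv:2008.11245.

\bibitem{caponnetto} A.~Caponnetto and E.~De~Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.} 7:331--368, 2007.

\bibitem{carratino} L.~Carratino, A.~Rudi and L.~Rosasco. Learning with SGD and random features. \emph{NeurIPS}, 2018. arXiv:1807.06343.

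\bibitem{cesa} N.~Cesa-Bianchi, P.~M.~Long and M.~K.~Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. \emph{IEEE Trans. Neural Networks} 7:604--619, 1996.

\bibitem{daniely} A.~Daniely, R.~Frostig and Y.~Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. \emph{NeurIPS}, 2016.

\bibitem{hanin} B.~Hanin and M.~Nica. Products of many large random matrices and gradients in deep neural networks. \emph{Comm. Math. Phys.} 376:287--322, 2020. arXiv:1812.05994.

\bibitem{jacot} A.~Jacot, F.~Gabriel and C.~Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.

\bibitem{li} Y.~Li, Y.~Lei, Z.-C.~Guo and Y.~Ying. Optimal rates for generalization of gradient descent for deep ReLU classification. arXiv:2510.02779, 2025.

\bibitem{lin} J.~Lin and L.~Rosasco. Optimal rates for multi-pass stochastic gradient methods. \emph{J. Mach. Learn. Res.} 18(97):1--47, 2017.

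\bibitem{nguyen} M.~Nguyen and N.~M\"ucke. How many neurons do we need? A refined analysis for shallow networks trained with gradient descent. \emph{J. Statist. Plann. Inference} 233, 2024.

\bibitem{nitanda} A.~Nitanda and T.~Suzuki. Optimal rates for averaged stochastic gradient descent under neural tangent kernel regime. \emph{ICLR}, 2021. arXiv:2006.12297.

\bibitem{pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22:1679--1706, 1994. arXiv:1208.2200.

\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{xu} J.~Xu and H.~Zhu. Overparametrized multi-layer neural networks: uniform concentration of neural tangent kernel and convergence of stochastic gradient descent. \emph{J. Mach. Learn. Res.} 25, 2024.

\bibitem{zhou} J.~Zhou, P.~Wang, Y.~Lei, Y.~Ying and D.-X.~Zhou. Optimal rates for generalization of gradient descent methods with deep neural networks. arXiv:2606.06764, 2026.

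\bibitem{smooth} J.~Zhou, P.~Wang, D.~Wagner, Y.~Lei, M.~Kloft and Y.~Ying. Minimax-optimal generalization bounds for smooth deep neural networks trained by (stochastic) gradient descent. arXiv:2606.06772, 2026.

\bibitem{zou} D.~Zou, Y.~Cao, D.~Zhou and Q.~Gu. Stochastic gradient descent optimizes over-parameterized deep ReLU networks. arXiv:1811.08888, 2018.

\end{thebibliography}
\end{document}
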